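# STABLE CHATTERING OF EVERY FINITE ORDER IN CONTINUOUS LINEAR-PROGRAMMING PROBLEMS WITH A TIME DELAY

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Continuous linear programming began with the bottleneck problems of Bellman [1]. Tyndall [2] and Levinson [3] proved duality theorems for problems with nonnegative constraint data. Larsen and Polak [4] added a time delay to the constraints and gave conditions under which one backward and one forward integration produce an optimal solution. They left open how to proceed when those conditions fail.

Much later work has sought a simplex method, which would assemble a solution from finitely many arcs; see Perold [5]. This has succeeded for special classes. Pullan obtained piecewise analytic solutions for separated problems [6] and for network problems with rational delays [7]. Weiss [8] and Shindin and Weiss [9] gave finite algorithms for separated problems and a related class.

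A known obstacle to further progress is the phenomenon of Fuller [10], [11], in which an optimal control switches infinitely often in a finite time. The classical examples, however, require certain coefficients to vanish exactly. One might therefore hope to remove the obstacle by a small perturbation, as one removes degeneracy in ordinary linear programming.

For nonlinear ordinary differential equations, Kupka [12] and Zelikin and Borisov [13] showed that chattering extremals survive perturbation of the Hamiltonian system. Agrachev [14] asked whether the time-optimal trajectories of a generic system are nevertheless piecewise smooth. Boarotto and Sigalotti [15] proved, for generic single-input systems, that switching instants can accumulate, and their accumulation points accumulate in turn, only to a finite order.

We show that in the problem of Larsen and Polak perturbation does not remove the obstacle. For every horizon longer than two delays, every $r$, and every dimension $n\ge 5r+3$, we construct an open set of strictly positive data on which the switching instants of every optimal solution accumulate to order at least $r$. The set contains problems with constant data, and every entry of every matrix may be perturbed. On the same set, every solution within $\varepsilon$ of the optimum has total variation at least $c(\log 1/\varepsilon)^r$. To our knowledge, no open set of continuous linear programs was known on which even simple chattering is forced. We make no claim about problems without delay or about shorter horizons.

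We first state the problem and the result. We then reduce the optimality conditions near a model problem to a system of coupled relays. We show that, as one relay comes to rest, each of its switchings of a certain kind sets the next relay chattering. We conclude with remarks on computation and on optimal control. The example on which the model is built is solved in the appendix.

## NOTATION

Inequalities between vectors or matrices are componentwise. Dual vectors multiply matrices from the left. Relations between measurable functions hold almost everywhere. We write $\operatorname{Sign}\xi$ for $\{1\}$, $[-1,1]$ or $\{-1\}$ according as $\xi$ is positive, zero or negative. The length of an interval $I$ is $|I|$. The class $C^{1,1}$ consists of the functions with a Lipschitz derivative.

An instant $t$ is a *switching instant* of a scalar function if, near $t$, the function vanishes on one side of $t$ and is at least $1/2$ on the other.

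For a set $Z$, let $Z^{(0)}=Z$, and let $Z^{(j+1)}$ be the set of accumulation points of $Z^{(j)}$. A function *chatters to order $r$* if its set $Z$ of switching instants has $Z^{(r)}\neq\emptyset$. Fuller's phenomenon is the case $r=1$.

## STATEMENT OF THE PROBLEM

Let $B,C,D$ be constant $n\times n$ matrices, and let $a,b$ be bounded measurable functions from $[0,T]$ into $R^n$. Given bounded measurable $x,y$, extended by zero outside $[0,T]$, put

$$z(t)=\int_0^t x,\qquad q(t)=b(t)+Cz(t)+Dz(t-1),\qquad u=q-Bx, \tag{1}$$

$$w(t)=\int_t^T y,\qquad p(t)=a(t)+w(t)C+w(t+1)D,\qquad v=yB-p. \tag{2}$$

**Primal Problem:** Maximize $\int_0^T ax\,dt$ subject to $x\ge0$ and $u\ge0$.

**Dual Problem:** Minimize $\int_0^T yb\,dt$ subject to $y\ge0$ and $v\ge0$.

A change in the order of integration, as in [4], gives

$$\int_0^T yb\,dt-\int_0^T ax\,dt=\int_0^T (yu+vx)\,dt. \tag{3}$$

The next theorem is the duality theorem of [2], [3] with a delay. We include a proof for completeness.

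**Theorem 1:** Suppose that $B,C,D,b\ge0$ and that every column of $B$ has a positive entry. Then both problems have optimal solutions, their values are equal, and every optimal pair satisfies $yu=vx=0$.

**Proof:** Let $\beta$ be the least positive entry of $B$. Restrict $x$ and $y$ by
$$0\le x_j\le Ae^{At},\qquad 0\le y_i\le Ae^{A(T-t)}.$$
For large $A$, these bounds imply $q_i<\beta Ae^{At}$ and $p_j<\beta Ae^{A(T-t)}$.

The two restricted sets are convex and weakly compact in $L^2$. The functional $\int(ax+yu)=\int(yb-vx)$ is affine and weakly continuous in each argument. It therefore has a saddle point, by the minimax theorem [16].

At the saddle point, $y_i$ is zero where $u_i>0$ and is at its upper bound where $u_i<0$. The same relation holds between $x_j$ and $v_j$.

Where $u_i<0$, some $j$ has $B_{ij}x_j>0$, because $q_i\ge0$. But there $v_j\ge\beta y_i-p_j>0$, so $x_j=0$. This contradiction shows that $u\ge0$. It follows that every $x_j$ is below its upper bound, and hence $v\ge0$.

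Thus the pair is feasible and $yu=vx=0$. All the assertions now follow from (3). ∎

We give the matrices their usual topology, and the functions $a,b$ the topology of $C^2[0,T]$.

**Main Theorem:** Let $T>2$, $r\ge1$ and $n\ge5r+3$. There is a nonempty open set $\mathcal U$ of data $(B,C,D,a,b)$ which contains data with constant $a$ and $b$. Throughout $\mathcal U$, all entries are positive, $B$ is nonsingular, and the following statements hold.

(i) Both problems have optimal solutions. Every optimal solution of either problem has a component which chatters to order $r$.

(ii) For $0<\varepsilon<\varepsilon_0$, every feasible $x$ whose value is within $\varepsilon$ of the optimum has a component of total variation at least $c(\log 1/\varepsilon)^r$. The positive constants $c,\varepsilon_0$ depend only on $\mathcal U$.

The constant data in $\mathcal U$ form an open subset of $R^{3n^2+2n}$. They satisfy both the standing assumptions of [4] and the sign conditions of [2].

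## REFORMULATION OF THE PROBLEM

**The Model.** Fix $\tau$ with $0<\tau<\min(1,T-2)$, and put $\lambda=T-2-\tau$. The model consists of a clock and $r$ plants.

The clock has $n-5r\ge3$ activities, each with reward 1, subject to

$$x_{01}\le1,\qquad x_{0j}\le 1+z_{0,j-1}(t)\quad (j\ge2). \tag{4}$$

When these constraints are tight, $z_{0j}$ is a polynomial of degree $j$. We can therefore choose affine functions $f_+,f_-$ of $(z_{01},z_{02},z_{03})$, with nonnegative coefficients and constant terms at least 1, such that in this case

$$f_+-f_-=(t-2)^3/(6\tau). \tag{5}$$

Let $\sigma,\gamma\in(0,1)$ be small. Put $\gamma_1=\gamma$ and $\gamma_{i+1}=\gamma_i^4$. Plant $i$ has five activities and five constraints, both indexed by $i1,\dots,i5$:

$$
\begin{aligned}
x_{i1}+x_{i2}&\le 1,\\
x_{i3}&\le 1+z_{i1}(t-1),\\
x_{i4}&\le 1+z_{i2}(t-1),\\
x_{i5}&\le f_++\sigma_i+z_{i3}(t-1),\\
x_{i5}+\gamma_i\,x_{i-1,5}&\le f_-+z_{i4}(t-1).
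\end{aligned} \tag{6}
$$

Here $\sigma_1=\sigma$, while $\sigma_i=0$ for $i\ge2$. The term in $\gamma_i$ is omitted for $i=1$. The rewards are

$$(a_{i1},\dots,a_{i5})=(1,\ 1+\lambda+\lambda^2/2,\ 1+\lambda,\ 1,\ 1). \tag{7}$$

All the data of this model are constant and nonnegative.

Let $\mathcal U(\sigma,\gamma)$ consist of the positive data, with $B$ nonsingular, whose distance from the model is less than $\gamma_{r+1}$. Distance is measured entrywise for the matrices and in $C^2$ for $a,b$. This set is open and contains constant data. We shall choose first $\sigma$ and then $\gamma$ so that it has the required properties.

In this section $(x,y)$ is any optimal pair for data in $\mathcal U(\sigma,\gamma)$. The constants implied by $O(\cdot)$ depend only on $n,r,T$ and the fixed choices of $\tau,f_\pm$.

**Pointwise Optimality Conditions.** Every column of $B$ has an entry at least $1/2$. By Gronwall's inequality, every feasible $x$ is $O(1)$. Theorem 1 gives $yq=px$, and $q\ge1/2$. Hence $|y|=O(|p|)$, and Gronwall's inequality gives $y=O(1)$ as well.

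Let $B^0$ be the matrix of the model for $\gamma=0$. Put

$$E=B-B^0,\qquad \hat q=q-Ex,\qquad \hat p=p-yE,$$

$$Q_i=\hat q_{i4}-\hat q_{i5},\qquad P_i=\hat p_{i1}-\hat p_{i2}.$$

Then $u=\hat q-B^0x$ and $v=yB^0-\hat p$. For small $\gamma$ we have $\hat q,\hat p\ge1/2$.

The conditions $yu=vx=0$ now give $x_{0j}=\hat q_{0j}$ and $y_{0j}=\hat p_{0j}$ for the clock. In each plant, with the index $i$ suppressed, they give

$$x_1+x_2=\hat q_1,\quad x_1-x_2\in\hat q_1\operatorname{Sign}P,\quad x_3=\hat q_2,\quad x_4=\hat q_3,\quad x_5=\min(\hat q_4,\hat q_5), \tag{8}$$

$$y_4+y_5=\hat p_5,\quad y_4-y_5\in-\hat p_5\operatorname{Sign}Q,\quad y_2=\hat p_3,\quad y_3=\hat p_4,\quad y_1=\max(\hat p_1,\hat p_2). \tag{9}$$

The appendix treats a single unperturbed plant with $\sigma=\gamma=0$. It shows that the optimal pair is unique, and that the corresponding functions $Q^0,P^0$ are continuous and satisfy

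$$Q^0<0\ \text{on }[0,2),\quad Q^0=0\ \text{on }[2,2+\tau],\quad P^0=0\ \text{on }[0,\tau],\quad P^0<0\ \text{on }(\tau,T]. \tag{10}$$

**Theorem 2:** As $(\sigma,\gamma)\to0$, we have $Q_i\to Q^0$ and $P_i\to P^0$ in $L^\infty$ for every $i$. For $i\ge2$, the same is true as $\gamma\to0$ with $\sigma$ fixed. The convergence is uniform over $\mathcal U(\sigma,\gamma)$ and over all optimal pairs.

**Proof:** Take any sequence of such data and optimal pairs. Along a subsequence, $x,y$ converge weakly and $z,w$ converge uniformly. The limits are feasible for the limiting problem and have equal values. By (3), they satisfy $yu=vx=0$.

In the limiting problem the clock constraints are tight and the plants are uncoupled. The variables of each plant therefore form an optimal pair for that plant alone. If its limiting $\sigma_i$ is zero, this is the unique pair of the appendix. Since $q,p$ converge uniformly and $E\to0$, the theorem follows. ∎

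**Definition:** Let $1\le k\le r$ and $M\ge1$. A *relay system of index $k$ and bound $M$* on a compact interval consists of functions $X_i,Y_i\in C^{1,1}$ and continuous functions $\xi_i,\eta_i$, for $k\le i\le r$, such that

$$\xi_i=X_i+\sum_{j=k}^r\alpha_{ij}|\xi_j|,\qquad \eta_i=Y_i+\sum_{j=k}^r\beta_{ij}|\eta_j|, \tag{11}$$

$$\operatorname{dist}(\ddot X_i,\operatorname{Sign}\eta_i)\le\tfrac15+M\gamma,\qquad \operatorname{dist}(\ddot Y_i,-\operatorname{Sign}\xi_i)\le\tfrac15+M\gamma. \tag{12}$$

The coefficients are constants satisfying

$$|\alpha_{ij}|,\,|\beta_{ij}|\le M\gamma_i,\qquad |\alpha_{i,i-1}|\ge\gamma_i/M\quad(i>k). \tag{13}$$

The *state* of the system is the list of all $X_i,Y_i,\dot X_i,\dot Y_i$.

The definition is invariant under translation and reversal of time.

**Theorem 3:** Let $\sigma$ and $\gamma$ be small. Then the functions $\xi_i(s)=Q_i(s+2)$ and $\eta_i(s)=P_i(s)$ belong to a relay system of index 1 on $W=[0,\tau/5]$. Its bound $M$ is $O(1)$, and $X_1(0)=\sigma+O(\gamma)$.

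**Proof:** By (10) and Theorem 2, we have $P_i<0$ on $[1,T]$ and $Q_i<0$ on $[0,1+\tau]$, for every $i$.

We first consider $x$. On $[1,T]$ we have $x_{i1}=0$, so (8) takes the form

$$x=L(q-Ex)-\tfrac12\sum_j|Q_j|\,e_{j5}. \tag{14}$$

Here $L$ is a fixed matrix and the $e$'s are unit vectors. For given $q$, the right side is a contraction in $x$. Thus $x(t)$ is a Lipschitz function of $q(t)$. After a change on a null set, $x$ is therefore Lipschitz on $[1,T]$, with $\dot x=O(1)$. It follows that $q\in C^{1,1}[2,T]$, with

$$\ddot q(t)=\ddot b(t)+C\dot x(t)+D\dot x(t-1)=O(1).$$

Let $d_i=e_{i4}-e_{i5}$, regarded as a row. Solve (14) for $x$ in terms of $q$ and the $|Q_j|$, and substitute in $Q_i=d_i(q-Ex)$. This gives the first equation of (11), with

$$X_i(s)=d_i\,[I-E(I+LE)^{-1}L]\,q(s+2),\qquad \alpha_{ij}=\tfrac12\,d_iE(I+LE)^{-1}e_{j5}.$$

Now $d_1E=O(\gamma_{r+1})$, and $d_iE=-\gamma_ie_{i-1,5}+O(\gamma_{r+1})$ for $i\ge2$. Hence the $\alpha_{ij}$ satisfy (13).

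On $[1,T]$, differentiation of (8) gives
$$\dot x_{i3}(t)=x_{i1}(t-1)+O(\gamma),\qquad \dot x_{i4}(t)=x_{i2}(t-1)+O(\gamma).$$
In the same way, the clock activities and their derivatives differ there by $O(\gamma)$ from their polynomial values. Using (5), we obtain

$$\ddot X_i(s)=x_{i1}(s)-x_{i2}(s)+s/\tau+O(\gamma).$$

We have $\hat q_{i1}=1+O(\gamma)$, and $s/\tau\le1/5$ on $W$. The first part of (12) now follows from (8).

We next consider $y$. On $[0,1+\tau]$ we have $y_{i5}=0$, so (9) takes the form

$$y=(p-yE)L'+\tfrac12\sum_j|P_j|\,e_{j1}$$

with a fixed matrix $L'$. As before, $y$ is Lipschitz on this interval, and $p\in C^{1,1}[0,\tau]$, with $\dot y$ and $\ddot p$ both $O(1)$. With the column $d_i'=e_{i1}-e_{i2}$, we obtain the second equation of (11), where

$$Y_i(s)=p(s)\,[I-L'(I+EL')^{-1}E]\,d_i',\qquad \beta_{ij}=-\tfrac12\,e_{j1}(I+EL')^{-1}Ed_i'.$$

Since $Ed_i'=O(\gamma_{r+1})$, the $\beta_{ij}$ satisfy (13). Moreover,

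$$\ddot Y_i(s)=-(\dot y_{i2}-\dot y_{i3})(s+1)+O(\gamma)=(y_{i4}-y_{i5})(s+2)+O(\gamma).$$

Together with (9) and $\hat p_{i5}=1+O(\gamma)$, this gives the second part of (12).

Finally, $x_{13}$ and $x_{14}$ equal $1+O(\gamma)$ on $[0,1]$, and the cubic (5) vanishes at $t=2$. Hence $X_1(0)=\sigma+O(\gamma)$. ∎

## RELAY SYSTEMS

**Formal Treatment of Two Relays.** We begin with a description which is not used in the proofs.

A single undisturbed relay obeys $\ddot X\in\operatorname{Sign}Y$ and $\ddot Y\in-\operatorname{Sign}X$. These are the optimality conditions for Fuller's problem with cost $\int|X|$. The relay comes to rest in finite time, while $X$ changes sign infinitely often.

A second relay, with $\xi_2=X_2+\alpha_{21}|\xi_1|$, can hold $\xi_2$ at zero as long as $|\xi_1|$ is smooth. At each zero of $\xi_1$, however, $|\xi_1|$ has a corner, which a bounded acceleration cannot cancel. The second relay is disturbed and must chatter back to rest.

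We now prove that this happens, allowing for all the couplings in (11). In this section, $O(\cdot)$ and the positive constants $c,K$ depend only on $r$ and $M$. We assume that $\gamma$ is small in terms of $r$ and $M$.

**Energy Estimates.** Consider a relay system of index $k$. For $l\ge k$, put

$$N_l=\sum_{i\ge l}(|X_i|+|Y_i|),\qquad \Omega_l=\sum_{i\ge l}(\dot X_iY_i-X_i\dot Y_i),$$

where empty sums are zero. By (12), $|\ddot X_i|,|\ddot Y_i|\le2$. By (11) and (13),

$$|\xi_i-X_i|+|\eta_i-Y_i|=O(\gamma_i)N_k. \tag{15}$$

If $e\in\operatorname{Sign}\eta_i$, then $eY_i\ge|Y_i|-2|\eta_i-Y_i|$. The same inequality holds for $\xi_i$ and $X_i$. Since $\dot\Omega_l=\sum_{i\ge l}(\ddot X_iY_i-X_i\ddot Y_i)$, we obtain

$$\dot\Omega_l\ge\tfrac34N_l-O(\gamma_l)N_k,\qquad \dot\Omega_k\ge\tfrac12N_k,\qquad |\dot\Omega_l|\le2N_l. \tag{16}$$

We also need an interpolation inequality. Suppose that $|\ddot\phi|\le2$ on $I$ and that $F=\int_I|\phi|\le|I|^3$. Then

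$$\max_I|\dot\phi|\le8F^{1/3}. \tag{17}$$

To see this, let $V=\max_I|\dot\phi|$. On some subinterval of length $\ell=\min(V/4,|I|)$ we have $|\dot\phi|\ge V/2$. Hence $F\ge V\ell^2/8$, and either value of $\ell$ gives (17).

The next proof uses the energy method for free boundaries [17].

**Theorem 4:** Suppose that a relay system of index $k$ on $I$ satisfies $\int_IN_k\le(|I|/200)^3$. Then its state vanishes on the middle half of $I$.

**Proof:** Take $I=[-h,h]$, and put $F(s)=\int_{-s}^sN_k$. For $h/2\le s\le h$, (16) and (17) give

$$\tfrac12F(s)\le\Omega_k(s)-\Omega_k(-s)\le8F(s)^{1/3}F'(s).$$

If $F(h/2)>0$, then $(F^{1/3})'\ge1/48$ on $[h/2,h]$. This gives $F(h)^{1/3}>h/96$, contrary to the hypothesis. ∎

**Definition:** A relay system of index $k$ on $[0,h]$ is a *junction* of length $h$, with vertex 0, if

(i) its state vanishes at 0 and nowhere else;

(ii) $\int_0^hN_{k+1}\le(h/100)^3$.

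We use the same terms after a translation or reversal of time.

Condition (ii) says that the later relays are small at the outer scale. We now show that they are small at every finer scale, so that the leading relay must keep turning.

**Theorem 5:** Consider a junction of index $k$ on $[0,h]$. For $0<s\le h/2$,

$$\int_0^sN_l=O(\gamma_l)s^3\quad(l>k),\qquad \dot X_kY_k-X_k\dot Y_k\ge cs^3. \tag{18}$$

Moreover, on $(0,h/2]$ we can write $\xi_k=R\sin\theta$ and $\eta_k=R\cos\theta$, with $\theta$ locally Lipschitz and

$$cs^2\le R\le Ks^2,\qquad c/s\le\dot\theta\le K/s. \tag{19}$$

**Proof:** Since the state vanishes at 0,

$$|X_i|,|Y_i|\le s^2,\qquad |\dot X_i|,|\dot Y_i|\le2s. \tag{20}$$

In particular, (17) applies on every interval $[0,s]$.

Put $G_l(s)=\int_0^sN_l$. Integration of (16) gives

$$\tfrac12G_k\le\Omega_k\le8G_k^{1/3}G_k'.$$

By (i), $G_k(s)>0$ for $s>0$. Hence $G_k\ge(s/48)^3$ and $\Omega_k\ge\frac12(s/48)^3$.

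For $l>k$, the same integration gives

$$\tfrac34G_l\le8G_l^{1/3}G_l'+K\gamma_ls^3.$$

Thus $(G_l^{1/3})'\ge1/48$ wherever $G_l>4K\gamma_ls^3$. Since $(4K\gamma_l)^{1/3}<1/48$, the function $G_l^{1/3}-(4K\gamma_l)^{1/3}s$ increases wherever it is positive.

If this function were positive at some $s\le h/2$, it would remain positive up to $h$. We would then have $G_l(h)^{1/3}>h/96$, contrary to (ii). This proves the first part of (18).

The second part follows because $\dot X_kY_k-X_k\dot Y_k=\Omega_k-\Omega_{k+1}$ and $|\Omega_{k+1}|\le2G_{k+1}$.

Taking differences in (11) shows that the $\xi_i,\eta_i$ are Lipschitz. By (20), $(\xi_k,\eta_k)$ differs from $(X_k,Y_k)$ by $O(\gamma)s^2$, and the derivatives differ by $O(\gamma)s$. Consequently,

$$cs^3\le\dot\xi_k\eta_k-\xi_k\dot\eta_k\le Ks^3.$$

The derivatives are $O(s)$, so this forces $R\ge cs^2$. The upper bound on $R$ comes from (20). The displayed expression equals $R^2\dot\theta$, and (19) follows. ∎

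**Descent to the Next Relay.** By (19), $\theta$ is a bi-Lipschitz function of $\log s$. Consider the intervals

$$J=\{s:\ |\theta(s)-\theta_0|\le\pi/4\},\qquad \theta_0\in\pi\mathbb Z,\quad \theta_0+\pi/4\le\theta(h/2). \tag{21}$$

Number them $J_1,J_2,\dots$ toward the vertex. They are disjoint and converge to the vertex.

Each $J_j$ contains exactly one zero $s_j$ of $\xi_k$, at which $\xi_k$ changes sign. The function $\eta_k$ does not vanish on $J_j$. Each of the two parts into which $s_j$ divides $J_j$ has length between $cs_j$ and $Ks_j$. Also, $s_j\ge c^jh$.

If we take $\theta_0\in\pi/2+\pi\mathbb Z$ instead, the same statements hold with $\xi_k$ and $\eta_k$ interchanged.

**Theorem 6:** Consider a junction of index $k<r$ and bound $M$. Each $J_j$ contains a junction of index $k+1$ and bound $2M$, of length at least $c\gamma_{k+1}s_j$. The functions $\xi_i,\eta_i$ of the new junction are restrictions of the original ones.

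**Proof:** Write $s=s_j$. Let $J^+$ and $J^-$ be the closed parts of $J_j$ on which $\xi_k\ge0$ and $\xi_k\le0$. Let $e=\pm1$ be the sign of $\eta_k$ on $J_j$.

On $J^\pm$, equation (11) gives

$$|\xi_k|=\frac{X_k+\sum_{l>k}\alpha_{kl}|\xi_l|}{\pm1-\alpha_{kk}},\qquad |\eta_k|=\frac{Y_k+\sum_{l>k}\beta_{kl}|\eta_l|}{e-\beta_{kk}}.$$

Substitute these expressions in the equations for $i>k$. The resulting equations again have the form (11), with

$$X_i^\pm=X_i+\frac{\alpha_{ik}}{\pm1-\alpha_{kk}}X_k,\qquad Y_i^\pm=Y_i+\frac{\beta_{ik}}{e-\beta_{kk}}Y_k. \tag{22}$$

The coefficients in row $i$ change by $O(\gamma_i\gamma_k)$. The second derivatives change by $O(\gamma_i)=O(\gamma^4)$. We therefore have a relay system of index $k+1$ and bound $2M$ on each of $J^+$ and $J^-$.

By (18), (20) and (22), these systems satisfy

$$\int_{J^\pm}N_l^\pm=O(\gamma_l)s^3\qquad(l>k). \tag{23}$$

Since $|J^\pm|\ge cs$, Theorem 4 applies. The state of each system vanishes on the middle half of its interval.

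We next show that the two states cannot both vanish at $s$. Since $\xi_k(s)=0$, (15) gives $X_k(s)=O(\gamma)s^2$. Then (18) and (20) give $|\dot X_k(s)|\ge cs$. By (13) and (22),

$$|\dot X_{k+1}^+(s)-\dot X_{k+1}^-(s)|\ge2|\alpha_{k+1,k}|\,|\dot X_k(s)|\ge c\gamma_{k+1}s.$$

Hence, for one choice of sign and a smaller $c$, we have $|\dot X_{k+1}^\pm(s)|\ge c\gamma_{k+1}s$.

On that side, let $s'$ be the point nearest to $s$ at which the state of the new system vanishes. Since second derivatives are bounded by 2,

$$h'=|s-s'|\ge c\gamma_{k+1}s/2.$$

Condition (i) holds on the interval between $s'$ and $s$. Condition (ii) is vacuous if $k+1=r$. Otherwise, (23) and $\gamma_{k+2}=\gamma_{k+1}^4$ give

$$\int_{J^\pm}N_{k+2}^\pm=O(\gamma_{k+1}^4)s^3=O(\gamma_{k+1})h'^3\le(h'/100)^3.$$

Thus this interval carries a junction with vertex $s'$. ∎

## PROOF OF THE MAIN THEOREM

**Choice of the Open Set.** Optimal solutions exist by Theorem 1. Take any optimal pair and the relay system on $W$ given by Theorem 3. The choices which follow are uniform over the data and over the pair.

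By Theorem 2, (10) and (11), we can fix $\sigma$ so small that

$$\int_WN_1\le(|W|/200)^3$$

for all sufficiently small $\gamma$. By Theorem 4, the state vanishes somewhere in $W$. Let $h$ be the first such point.

For small $\gamma$ we have $X_1(0)\ge\sigma/2$. Since $|\ddot X_1|\le2$, this gives $h\ge\sqrt{\sigma/2}$.

With $\sigma$ now fixed, Theorem 2, (10) and (11) show that $\int_WN_2\to0$ as $\gamma\to0$. For small $\gamma$, the interval $[0,h]$ therefore carries a junction of index 1 with vertex $h$.

Fix such a $\gamma$, small enough also for Theorems 5 and 6 with each of the bounds $M,2M,\dots,2^{r-1}M$. Put $\mathcal U=\mathcal U(\sigma,\gamma)$.

**Order of Chattering.** Let $Z$ be the set of isolated zeros of $\eta_r$ at which it changes sign. We claim that the vertex of a junction of index $k$ belongs to $Z^{(r-k+1)}$.

For $k=r$, this follows from (19). For $k<r$, Theorem 6 shows that the vertex is a limit of distinct vertices of junctions of index $k+1$. The claim follows by induction, and so $Z^{(r)}\ne\emptyset$.

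By (8), $x_{r1}=0$ where $\eta_r<0$, and $x_{r1}\ge1/2$ where $\eta_r>0$. Thus $x_{r1}$ chatters to order $r$. The same argument, applied to $\xi_r$ and (9), shows that $y_{r4}$ chatters to order $r$. Every optimal solution belongs to an optimal pair, so (i) is proved.

**Variation of Nearly Optimal Solutions.** Let $m\ge1$. Apply Theorem 6 successively $r-1$ times, each time using only $J_1,\dots,J_m$. This produces $m^{r-1}$ disjoint junctions of index $r$. In each of them, take the first $m$ intervals of the form (21) around zeros of $\eta_r$.

At every step, lengths decrease by a factor which is at worst exponential in $m$. Together with (19), this yields a constant $\rho\in(0,1)$, depending only on $\mathcal U$, with the following property. Put $\ell=\rho^m$. There are $m^r$ disjoint intervals, each containing subintervals $I^+,I^-$ of length $\ell$, such that

$$\eta_r\ge\ell^2\ \text{on }I^+,\qquad \eta_r\le-\ell^2\ \text{on }I^-.$$

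Let $\tilde x$ be feasible and within $\varepsilon\le\ell^3/100$ of the optimum, and let $\tilde u$ be its slack. By (3),

$$\int_0^T(y\tilde u+v\tilde x)\,dt\le\varepsilon.$$

By (9), we have $v_{r1}\ge\ell^2$ on $I^-$, $v_{r2}\ge\ell^2$ on $I^+$, and $y_{r1}\ge1/2$ throughout. The mean of $\tilde x_{r1}$ on $I^-$ is therefore at most $1/100$. The means of $\tilde x_{r2}$ and $\tilde u_{r1}$ on $I^+$ are at most $1/100$ and $1/50$.

But $\tilde x_{r1}+\tilde x_{r2}+\tilde u_{r1}=1+O(\gamma)$. Since $\gamma$ is small, the mean of $\tilde x_{r1}$ on $I^+$ exceeds $9/10$.

Each of the $m^r$ intervals thus contributes at least $1/2$ to the variation of $\tilde x_{r1}$. Taking the largest $m$ with $\rho^{3m}\ge100\varepsilon$ proves (ii). ∎

## A SPECIAL CASE

For $r=1$ and $n=8$, the coupling term in (6) is absent, and the model has a simple economic reading. A resource is divided between two industries. After one delay, each investment raises the rate at which equipment for a component can be built. After a second delay, that equipment raises the supply of the component. The two components are assembled in equal amounts, while the clock makes their outside supplies drift apart.

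Once a small initial imbalance $\sigma$ is fixed, every positive problem sufficiently close to this model has only chattering optimal solutions.

## CONCLUDING REMARKS

**Computational Aspects.** No method which returns finitely many smooth arcs can solve a problem in $\mathcal U$ exactly. In particular, a small perturbation of the data cannot make such a method applicable to every delay problem. If constant positive data are drawn from an everywhere positive density, with $T>2$ and $n\ge8$, then infinitely many switchings are forced with positive probability.

Penalizing total variation is a known way of suppressing chattering [18]. Statement (ii) limits what it can achieve here. For large $V$, a feasible solution whose components have variation at most $V$ loses at least $\exp(-KV^{1/r})$ in value, where $K$ depends on $\mathcal U$.

**The Role of the Delay.** In our construction, a switching at time $s$ reaches the constraints at time $s+2$ only through the stocks at time $s+1$. It is therefore integrated twice, whatever the entries of $B,C,D$ may be. In the classical examples the double integration comes from vanishing coefficients. Here it comes from the form of (1), and so it survives perturbation.

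**Optimal Control.** The chattering obtained here belongs to every optimal solution and has arbitrarily high finite order. Because it relies on the delay, it does not settle the question of [14] for ordinary differential equations. The sets $\mathcal U$ are also small, and we do not assert that chattering is typical among all delay problems.

## APPENDIX

### AN EXAMPLE

We solve the problem for a single plant (6), (7), with $\sigma=\gamma=0$ and with $f_\pm$ replaced by their polynomial values. The index $i$ is omitted.

Define $x$ by

$$x_1+x_2=1,\quad x_1-x_2=-\min(t/\tau,1),\quad x_3=q_2,\quad x_4=q_3,\quad x_5=\min(q_4,q_5).$$

Two integrations and (5) give

$$Q^0(t)=q_4-q_5=\begin{cases}(t-2)^3/(6\tau),&0\le t\le2,\\ 0,&2\le t\le2+\tau,\\ (t-2-\tau)^3/(6\tau),&2+\tau\le t\le T.\end{cases}$$

Define $y$ by

$$y_4+y_5=1,\quad y_2=p_3,\quad y_3=p_4,\quad y_1=\max(p_1,p_2),$$

with $y_4-y_5$ equal to $1$, $0$ and $-1$ on these three intervals. For $t\ge1$ we find

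$$y_2(t)-y_3(t)=\min\{\max(t-1-\tau,0),\ \lambda\}.$$

The integral of this function over $[1,T]$ is $\lambda+\lambda^2/2=a_2-a_1$. Hence

$$P^0(t)=p_1-p_2=-\int_1^{\min(t+1,T)}(y_2-y_3)\,ds.$$

This vanishes on $[0,\tau]$ and is negative on $(\tau,T]$. The pair satisfies (8) and (9), so it is optimal by (3). It also satisfies (10).

It remains to prove uniqueness. Any optimal primal solution is complementary to the $y$ just found. Its first three constraints are therefore tight, it has $x_1=0$ on $(\tau,T]$, and it has $q_4=q_5$ on $[2,2+\tau]$. Differentiating the last equation twice gives $x_1-x_2=-t/\tau$ on $[0,\tau]$. The remaining components are then determined by (8).

Similarly, any optimal dual solution is complementary to the $x$ just found. It has $v_3=v_4=v_5=0$ throughout, $y_5=0$ on $[0,2)$, $y_4=0$ on $(2+\tau,T]$, and $p_1=p_2$ on $[0,\tau]$. Differentiating the last equation twice gives $y_4=y_5$ on $[2,2+\tau]$. The remaining components are determined by (9).
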